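# Approximating the semidefinite relaxation of nonconvex quadratic programs by polylogarithmically many convex subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** The semidefinite (SDP) relaxation of a nonconvex quadratically constrained quadratic program (QCQP) is expensive because it has a matrix variable. Yamada and Takeda proposed to replace it by a sequence of convex problems in the original variables, without a bound on the length of the sequence. We show that a different, randomized sequence of polylogarithmic length suffices. For constraints $x^\top P_ix\le 1$ and $x^\top N_jx\ge t$ with positive semidefinite matrices and $\sum_iP_i\succ O$, we compute the largest $t$ allowed by the SDP relaxation to relative error $\epsilon$, with primal and dual solutions. The method solves linear systems with an aggregated matrix and smooth unconstrained convex problems in $x$. Their number is polynomial in $1/\epsilon$ and in the logarithms of the problem size and of a scale ratio of the $N_j$. The result extends to indefinite objectives over ellipsoids with a known interior point, and to general bounded QCQPs with additive error. For distance constraints on a graph, the subproblems are network flow problems. At fixed $\epsilon$ and for polynomially bounded lengths, this gives almost-linear-time approximation algorithms for Euclidean distance matrix completion, least-distortion Euclidean embedding and maximum variance unfolding.

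**Keywords** Nonconvex quadratic optimization · Lagrangian dual · Semidefinite relaxation · Multiplicative weights · Stein's identity · Distance geometry

## 1 Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
\min_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{1}
$$

where $f_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i$ and the $Q_i$ may be indefinite. The standard bound for (1) comes from the semidefinite (SDP) relaxation, whose dual is the Lagrangian dual of (1). Interior-point methods compute it to high accuracy, but even the recent ones [21] work with dense $n\times n$ matrices.

Many authors have therefore tried to use cheaper convex problems. A single second-order cone or block relaxation [8,15] is weaker in general, and already the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation [12]. Sequences of second-order cone programs can approach the SDP value [2,20], but they keep the matrix variable, and the known iteration bounds are polynomial in the dimension.

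With one constraint the situation is much better. After an eigenvalue computation, the problem becomes a convex problem in $x$ [26,27]. On this fact Yamada and Takeda [27] built the successive Lagrangian relaxation (SLR), which aggregates all constraints into one, solves the resulting problem, and updates the multipliers. They left its convergence open. For nonconvex objectives they also had to restrict the multipliers, which can weaken the bound.

Their work raises a general question: how many convex problems in the original variables are needed to reach the SDP bound? We prove that, at fixed accuracy, polylogarithmically many are enough.

- Theorem 1 treats any number of convex and reverse-convex homogeneous quadratic constraints, provided that the convex ones define a bounded set. A randomized algorithm solves the SDP relaxation to relative error $O(\epsilon)$. The number of its linear systems and convex subproblems is polynomial in $1/\epsilon$ and polylogarithmic in the size and in a scale ratio $\kappa$.
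- Corollaries 1 and 2 transfer this to (1). They give additive error when bounds on the convex parts of the constraints are known, and relative error for an indefinite objective over ellipsoids with a known interior point.
- Theorem 3 treats $M$ upper and lower bounds on distances between points. For fixed $\epsilon$ and polynomially bounded lengths, the SDP is solved in time $M^{1+o(1)}$. In particular, the least Euclidean distortion of an $n$-point metric with polynomial aspect ratio is approximated within a factor $1+\epsilon$ in time $n^{2+o(1)}$.

To our knowledge, neither the reduction nor these running times were known. For least distortion, the multiplicative weights method of Arora, Hazan and Kale [5] takes time about $n^3$ times a polynomial in the aspect ratio and $1/\epsilon$.

Our method draws a random near-optimal solution of the aggregated problem and projects it softly onto the convex constraints. If the projection moves it little, we obtain a useful primal sample. Otherwise the multipliers of the projection improve the dual bound. The second claim is the main point. These multipliers are fitted to a few random vectors, so they might be useless for the matrix problem. Stein's identity shows that a smooth projection cannot overfit in this way.

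Section 2 reviews existing methods. Section 3 states the algorithm and the main theorem, and Sect. 4 explains its two components. Section 5 gives applications and Sect. 6 concludes. All proofs are in the Appendix.

We write $A\cdot X=\operatorname{tr}(AX)$, $\langle u,v\rangle_B=u^\top Bv$ and $\|v\|_B^2=v^\top Bv$. For $y\ge0$, $|y|$ is the sum of its entries and $y(\mathcal I)=\sum_{i\in\mathcal I}y_i$. The all-one vector is $e$. We count arithmetic operations and assume that Gaussian variables can be sampled.

## 2 Existing relaxation methods

### 2.1 SDP relaxation

Let $P_1,\dots,P_m$ and $N_1,\dots,N_{m'}$ be positive semidefinite $n\times n$ matrices. Our basic problem is

$$
\max_{x,t}\ t\quad\text{s.t.}\quad x^\top P_ix\le1\ \ (i\le m),\qquad x^\top N_jx\ge t\ \ (j\le m'). \tag{2}
$$

Section 5 explains how (1) reduces to this form. The SDP relaxation of (2) is

$$
\mathrm{OPT}=\max\Big\{\min_j N_j\cdot X\ :\ P_i\cdot X\le1\ \ (i\le m),\ \ X\succeq O\Big\}. \tag{3}
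$$

Put $P(y)=\sum_iy_iP_i$ and $N(z)=\sum_jz_jN_j$. For probability vectors $y,z$ with $P(y)\succ O$, aggregation gives a problem with one constraint:

$$
\rho(y,z)=\max\{x^\top N(z)x: x^\top P(y)x\le1\}=\lambda_{\max}\big(P(y)^{-1}N(z)\big). \tag{4}
$$

Since $N(z)\preceq\rho(y,z)P(y)$, we have $\mathrm{OPT}\le\rho(y,z)$.

### 2.2 Relaxation by one aggregated constraint

SLR [27] solves aggregated problems exactly and updates the multipliers from the constraint values at the solution. No update rule of this kind can be fast in the worst case.

**Proposition 1** *Let $m$ be divisible by 4. Consider maximizing $\sum_{i\in\mathcal I}x_i^2$ subject to $x_i^2\le1$ $(i\le m)$, where $\mathcal I$ is a uniformly random set of $m/4$ indices. Suppose that a method learns about the objective only from exact solutions of aggregated problems, with ties broken in favor of the first optimal coordinate direction. To find multipliers with $\rho\le2\,\mathrm{OPT}$ with probability $1/2$, it must solve at least $(m/4-1)/\log_2m$ such problems.*

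### 2.3 Multiplicative weights and width

Multiplicative weights methods [5,6] average the responses to aggregated problems. Their iteration count is polynomial in the *width*, the largest constraint value at a response. Width-independent algorithms with polylogarithmically many iterations are known when (3) has only one convex constraint [4,13]. For many convex constraints such an algorithm was announced in [14], but its authors later reported an error in the iteration bound.

If $m'=1$ and $N_1$ has rank one, then (2) amounts to maximizing a linear function over an intersection of ellipsoids. This convex case contains $\ell_\infty$ regression. Width reduction and related methods solve it with about $m^{1/3}$ linear systems [10,11,17]. Any algorithm for (3) must therefore solve a convex problem that involves all the $P_i$. We prove a converse: convex problems of the closely related $\ell_p$ type are all that is needed.

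We use several known devices: smoothing by a trace of powers [19], Gaussian sketching of the response [6], and Young's rule of raising the multipliers of violated constraints [28]. The alternation between two kinds of rounds follows Christiano et al. [10]. Bhattiprolu, Lee and Naor [7] give a different, polynomial-time framework for quadratic maximization over convex sets.

## 3 Proposed method

### 3.1 Assumptions

**Assumption 1** (a) $\sum_iP_i\succ O$, and every $N_j$ is nonzero.

(b) We know a number $\kappa\ge\max_j\lambda_j/\min_j\lambda_j$, where $\lambda_j=\lambda_{\max}\big((\sum_iP_i)^{-1}N_j\big)$.

Part (a) says that the convex constraints define a bounded set and that $\mathrm{OPT}>0$. Only $\log\kappa$ enters our bounds, and $\kappa=1$ is allowed when $m'=1$.

Fix an accuracy $\epsilon\in(0,1/10]$ and a failure probability $\delta\in(0,1)$. For a positive integer $p$, put

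$$
W=16p,\qquad \eta=\frac{\epsilon^2}{42W},\qquad \tau=\Big(\frac{\eta}{24}\Big)^2 .
$$

Take the least $p$ with $m2^{-p}\le\tau$, so that $p=O(\log(m/\epsilon))$. With a sufficiently large absolute constant $C_0$, put

$$
q=2\Big\lceil\frac{1+\log n}{\eta}\Big\rceil,\qquad \alpha=\frac{\tau}{8q},\qquad \Lambda=1+\log(mm'\kappa),
$$

$$
T=\Big\lceil\frac{\Lambda}{\alpha\eta}\Big\rceil,\qquad T_{\max}=\Big\lceil\frac{2T}{\tau}\Big\rceil,\qquad k=\Big\lceil\frac{C_0}{\tau^2}\log\frac{(m+m')T_{\max}}{\delta}\Big\rceil .
$$

### 3.2 The whole algorithm

For $B=P(y)$ and $v\in\mathbb R^n$, the subproblem is

$$
x(v)=\arg\min_{x\in\mathbb R^n}\ \frac12\|x-v\|_B^2+\frac1{2p}\sum_{i=1}^m\Big(\frac{x^\top P_ix}{W}\Big)^p. \tag{5}
$$

It is smooth and strongly convex, and the nonconvex constraints do not appear in it. We associate with its solution a displacement and a vector of multipliers:

$$
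d(v)=\langle v,v-x(v)\rangle_B,\qquad w_i(v)=\frac18\Big(\frac{x(v)^\top P_ix(v)}{W}\Big)^{p-1}. \tag{6}
$$

---

**Algorithm 1** Projected Lagrangian relaxation

**Step 1:** Set $y=e/m$ and $z=e/m'$.

**Step 2:** Put $B=P(y)$ and $N=N(z)$. Draw $2k$ independent vectors $(B^{-1}N)^{q/2}g$ with $g\sim\mathcal N(0,B^{-1})$. Let $\hat S$ be the mean squared $B$-norm of the first $k$, and put $\hat r=\hat S^{1/q}$. Divide the other $k$ vectors by $\hat S^{1/2}$ and call them $v_1,\dots,v_k$.

**Step 3:** Solve (5) for each $v_s$, and put

$$
\hat X=\frac1k\sum_sx(v_s)x(v_s)^\top,\qquad D=\frac1k\sum_sd(v_s),\qquad w=\frac1k\sum_sw(v_s).
$$

**Step 4:** If $D>16\tau$ (a *dual round*), replace $y$ by $y+\alpha w$. Otherwise (a *primal round*), put

$$
\mathcal I=\{i:P_i\cdot\hat X>1+\epsilon\},\qquad \mathcal J=\{j:N_j\cdot\hat X<(1-\epsilon)\hat r\},
$$

and multiply $y_i$ $(i\in\mathcal I)$ and $z_j$ $(j\in\mathcal J)$ by $1+\alpha$. In both cases, rescale so that $|y|=|z|=1$.

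**Step 5:** Repeat Steps 2–4 until $T$ primal rounds have occurred, and declare failure if this takes more than $T_{\max}$ rounds. Return the mean of $\hat X$ over the primal rounds, divided by $1+2\epsilon$, as $\bar X$. From the primal round with the least $\hat r$, return its starting multipliers $(\bar y,\bar z)$ and $\hat\rho=\hat r/(1-\eta)$.

---

Step 2 is a truncated power iteration for the aggregated problem (4). If factors $P_i=F_i^\top F_i$ are available, we can take $g=B^{-1}\sum_i\sqrt{y_i}F_i^\top g_i$ with standard Gaussian $g_i$. Otherwise one Cholesky factorization of $B$ serves the whole round. The matrices $\hat X$ and $\bar X$ are stored as lists of vectors.

### 3.3 Convergence to the SDP bound

**Theorem 1** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns a feasible solution $\bar X$ of (3) and multipliers $(\bar y,\bar z)$ such that*

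$$
(1-5\epsilon)\hat\rho\ \le\ \min_jN_j\cdot\bar X\ \le\ \mathrm{OPT}\ \le\ \rho(\bar y,\bar z)\ \le\ \hat\rho .
$$

*The rank of $\bar X$ is bounded by a polynomial in $1/\epsilon$ and $\log(nmm'\kappa/\delta)$. So are the numbers of subproblems (5), samples from $\mathcal N(0,B^{-1})$, linear systems with $B$, products with $N$, and evaluations of the quadratic forms at a vector.*

Faster algorithms for the convex problem (5) therefore give faster algorithms for the SDP. When the $P_i$ have rank one, (5) is a mixed $\ell_2$ and $\ell_{2p}$ regression problem of the type studied in [1].

## 4 Details of the method

Fix a round, and put

$$
S=\operatorname{tr}(B^{-1}N)^q,\qquad r=S^{1/q},\qquad \Phi(y,z)=\log r,\qquad X=\frac1S(B^{-1}N)^qB^{-1}.
$$

Then $X\succeq O$, $B\cdot X=1$, and

$$
\rho(y,z)\le r\le n^{1/q}\rho(y,z). \tag{7}
$$

Given $\hat S$, the vectors $v_s$ are independent with law $\mathcal N(0,\sigma X)$, where $\sigma=S/\hat S$. The matrix $X$ is a smoothed solution of (4). It appears only in the analysis.

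### 4.1 The convex subproblem

Individual values $P_i\cdot X$ can be very large, which is the usual width problem. The projection (5) removes these large values. We must show that it either changes $X$ little or reveals better multipliers. The effect of adding $w\ge0$ to $y$ is measured by

$$
\Gamma(w)=X\cdot\big(B-B(B+P(w))^{-1}B\big).
$$

This function takes values in $[0,1]$. It is concave, because matrix inversion is operator convex.

**Theorem 2** *For every $v$, the solution $x=x(v)$ of (5) satisfies*

(i) $\|v-x\|_B^2\le d(v)$ *and* $\|x\|_B^2+d(v)\le\|v\|_B^2$;

(ii) $x^\top P_ix\le W(p\|v\|_B^2)^{1/p}$ *for all* $i$;

(iii) $|w(v)|\le(d(v)+\tau)/4$.

*Moreover, if $v\sim\mathcal N(0,\sigma X)$, then*

(iv) $\mathbb E\,d(v)\le\sigma\,\mathbb E\,\Gamma(w(v))$.

In (iv), $w(v)$ is computed from one sample, whereas $\Gamma$ tests it against the whole covariance $X$. Parts (iii) and (iv) together say that a large displacement yields multipliers whose gain exceeds their cost.

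*Remark 1* The proof of (iv) uses the smoothness of the penalty, whose Hessian is bounded by $P(w(v))$. For the exact projection onto the constraints there is no such bound, since an active constraint blocks its normal direction even when its multiplier is tiny.

### 4.2 Outcome of one round

Call a round *valid* if $|\hat r-r|\le\eta r$ and the following holds. In a primal round,

$$
\max_iP_i\cdot\hat X\le3W,\qquad \sum_iy_i|P_i\cdot(\hat X-X)|\le\eta,\qquad \sum_jz_j|N_j\cdot(\hat X-X)|\le\eta r. \tag{8}
$$

In a dual round,

$$
\Gamma(w)\ge2|w|+\tau. \tag{9}
$$

**Lemma 1** *Given the previous rounds, the following hold with probability at least $1-\delta/T_{\max}$.*

(a) $|\hat r-r|\le\eta r/2$.

(b) *If $D\le17\tau$, then (8) holds with $2W$ and $\eta/2$ in place of $3W$ and $\eta$.*

(c) *If $D\ge15\tau$, then (9) holds with $5\tau/4$ in place of $\tau$.*

*In particular, the round is then valid.*

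The slack in this lemma will absorb numerical errors in Sect. 5.3.

### 4.3 Update rule of the multipliers

**Lemma 2** *A valid primal round changes $\Phi$ by at most $-\alpha\epsilon\big(y(\mathcal I)+z(\mathcal J)\big)+5\alpha\eta$. A valid dual round changes $\Phi$ by at most $-\alpha\big(|w|+\tau/2\big)$.*

Since $\Phi\ge\log\mathrm{OPT}$, this bounds the number of dual rounds. It also implies that each constraint is violated in only a small fraction of the primal rounds. By (8), these rare violations have little effect on the average.

## 5 Applications

### 5.1 General bounded QCQPs

Consider the constraints of (1). A target $f_0(x)\le t$ may be included among them. Write $f_i=f_i^+-f_i^-$, where both parts are sums of squares of affine functions. Suppose that $\sum_if_i^+$ is strictly convex, and that we know numbers $\beta_i>0$ with $f_i^+\le\beta_i$ on the feasible set.

Homogenize $f_i^\pm$ with a variable $x_0$, and add slack variables $s_i$. In (2), use the forms

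$$
P:\ \ x_0^2,\ \ (f_i^++s_i^2)/\beta_i,\qquad\qquad N:\ \ x_0^2,\ \ (f_i^-+s_i^2)/\beta_i. \tag{10}
$$

**Corollary 1** *With probability at least $1-\delta$, one run of Algorithm 1 on (10) either proves that the constraints of (1) are infeasible, or gives $(x,X)$ with $X\succeq xx^\top$ and*

$$
Q_i\cdot X+2q_i^\top x+\gamma_i\le10\epsilon\beta_i,\qquad i=1,\dots,m.
$$

### 5.2 Indefinite objectives over ellipsoids

For convex constraints and an arbitrary quadratic objective (cf. [18]), the error can be made relative. Consider

$$
\min f_0(x)\quad\text{s.t.}\quad\|F_ix+c_i\|^2\le1,\quad i=1,\dots,m, \tag{11}
$$

where $f_0(0)=0$, $\sum_iF_i^\top F_i\succ O$, and $\|c_i\|^2\le1-\theta$ for a known $\theta\in(0,1]$. Call $\xi\ge0$ a *certificate for $U$* if

$$
f_0(x)+\sum_i\xi_i\big(\|F_ix+c_i\|^2-1\big)\ge-U\quad\text{for all }x.
$$

Let $\Delta$ be the infimum of such $U$. Then $-\Delta$ is the Lagrangian bound of (11), which equals the SDP bound. For large $K$, the vector $Ke$ is a certificate for $(m+1)K$.

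**Corollary 2** *Suppose that $\Delta>0$ and that a certificate for $U_0$ is given. With probability at least $1-\delta$, we can find a certificate for some $U\le(1+\epsilon)\Delta$. The number of operations of the kinds listed in Theorem 1, all in dimension $n+1$, is polynomial in $1/\epsilon$, $1/\theta$ and $\log\big(nmU_0/(\Delta\delta)\big)$.*

### 5.3 Distance geometry in almost-linear time

Let $(V,\mathcal E)$ be a connected graph with upper bounds $L_{ab}$ on its edges. Let $\mathcal F$ be a nonempty set of pairs of distinct vertices with lower bounds $\ell_{ab}$. Define $\gamma^*$ as the largest $\gamma$ for which there are points $\pi_a$ $(a\in V)$ in some Euclidean space with

$$
\|\pi_a-\pi_b\|\le L_{ab}\ \ (ab\in\mathcal E),\qquad \|\pi_a-\pi_b\|\ge\gamma\,\ell_{ab}\ \ (ab\in\mathcal F). \tag{12}
$$

This is problem (3) for the Gram matrix of the points.

**Theorem 3** *Fix $\epsilon\in(0,1)$. Let $M=|\mathcal E|+|\mathcal F|$, and suppose that all lengths lie in $[1,M^{O(1)}]$. In time $M^{1+o(1)}$, with high probability, we can compute points in dimension $(\log M)^{O(1)}$ that satisfy (12) with $\gamma\ge(1-\epsilon)\gamma^*$, and multipliers that certify this ratio. The same holds, with $M=|\mathcal E|$, for maximizing $\sum_{a,b\in V}\|\pi_a-\pi_b\|^2$ subject to the upper bounds.*

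Under these assumptions on $\epsilon$ and the lengths, Theorem 3 covers three classical SDPs.

- **Distance matrix completion** [3]. Take $\mathcal F=\mathcal E$ and $\ell=L$. In time $|\mathcal E|^{1+o(1)}$ we either realize every given length within a factor $1-\epsilon$, or prove that no exact realization exists in any dimension.
- **Least-distortion embedding** [16]. Take all pairs of an $n$-point metric. The least Euclidean distortion is $1/\gamma^*$, and the running time is $n^{2+o(1)}$.
- **Maximum variance unfolding** [24]. This is the last problem in the theorem. Its multipliers give near-optimal rates for the fastest mixing Markov process on the graph.

## 6 Conclusions

At fixed relative accuracy, the SDP relaxation of (2) costs polylogarithmically many linear systems and smooth convex problems in the original variables. The nonconvex constraints enter only through matrix-vector products and function values. For distance constraints on a graph, this gives almost-linear running times.

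The results are theoretical. We have not optimized the exponents ($T_{\max}$ grows like $\epsilon^{-12}$), and we report no experiments. We also do not prove convergence of the original update rule of [27]; Proposition 1 only limits its speed. It would be interesting to remove the bounds $\beta_i$ from Corollary 1, and to reduce the dependence on $\epsilon$ to a practical level.

## A Proofs

### Proof of Proposition 1

The aggregated problem has value $1/\min_{i\in\mathcal I}y_i$. The returned solution, or unbounded ray, is determined by $y$ and one index. Fix the random choices of the method. After $t$ problems it then has at most $m^t$ possible outputs.

Since $\mathrm{OPT}=m/4$, an output $y$ succeeds only if $y_i\ge2/m$ on $\mathcal I$. At most $m/2$ indices have this property. Hence a fixed $y$ succeeds with probability at most $\binom{m/2}{m/4}/\binom{m}{m/4}\le2^{-m/4}$. We therefore need $m^t2^{-m/4}\ge1/2$. □

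### Proof of Theorem 2

Let $h$ be the penalty term in (5). Put $t_i=x^\top P_ix$ and $u_i=W^{-1}(t_i/W)^{p-1}$, so that $w(v)=2pu$. Since $P_ixx^\top P_i\preceq t_iP_i$, we have

$$
\nabla h(x)=P(u)x,\qquad O\preceq\nabla^2h(x)\preceq(2p-1)P(u)\preceq P(w(v)). \tag{13}
$$

The optimality condition $B(v-x)=P(u)x$ gives $\langle x,v-x\rangle_B=\sum_iu_it_i\ge0$. Therefore

$$
d(v)=\|v-x\|_B^2+\sum_iu_it_i,\qquad \|v\|_B^2=\|x\|_B^2+d(v)+\sum_iu_it_i,
$$

which proves (i). Comparing $x$ with $0$ in (5) gives $h(x)\le\|v\|_B^2/2$, which proves (ii).

For (iii), the indices with $t_i\ge W/2$ contribute at most $(4p/W)\sum_iu_it_i\le d(v)/4$ to $|w(v)|$. The others contribute at most $m2^{1-p}/8\le\tau/4$.

For (iv), the implicit function theorem shows that $x(v)$ is continuously differentiable, with Jacobian $(B+\nabla^2h(x))^{-1}B$. In particular, it is nonexpansive in the $B$-norm. Stein's identity [23] states that

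$$
\mathbb E\,v^\top\varphi(v)=\mathbb E\operatorname{tr}\big(\Sigma\,\varphi'(v)\big)
$$

for $v\sim\mathcal N(0,\Sigma)$ and any $C^1$ map $\varphi$ with bounded Jacobian $\varphi'$. With $\varphi(v)=B(v-x(v))$, it gives

$$
\mathbb E\,d(v)=\sigma\,\mathbb E\ X\cdot\big(B-B(B+\nabla^2h(x(v)))^{-1}B\big).
$$

By (13), the right side is at most $\sigma\,\mathbb E\,\Gamma(w(v))$. □

### Proof of Lemma 1

We use Bernstein's inequality for subexponential variables [25, Sect. 2.8] in the following form. Suppose that $0\le Z\le Y$, where $Y$ has mean $\mu$ and is either a constant or a positive semidefinite quadratic form in a centered Gaussian vector. For $t\le1$, the mean of $k$ independent copies of $Z$ differs from $\mathbb EZ$ by more than $t\mu$ with probability at most $2\exp(-ckt^2)$. Here $c>0$ is an absolute constant.

The squared $B$-norms of the first $k$ vectors have mean $S$. We may thus assume $|\hat S/S-1|\le\tau/2$, which gives (a) and $|\sigma-1|\le\tau$.

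Condition on $\hat S$, and put $\hat V=k^{-1}\sum_sv_sv_s^\top$. We have $0\le d(v)\le\|v\|_B^2$ and $0\le\Gamma\le1$. By the choice of $k$ and a union bound, we may also assume

$$
|A\cdot(\hat V-X)|\le3\tau\,A\cdot X\quad\text{for all }A\in\{P_1,\dots,P_m,N_1,\dots,N_{m'}\}, \tag{14}
$$

$$
\mathbb E\,d(v)\ge D-\tau,\qquad \frac1k\sum_s\Gamma(w(v_s))\ge\mathbb E\,\Gamma(w(v))-\tau. \tag{15}
$$

The total failure probability is at most $\delta/T_{\max}$.

(b) By (14), the mean of $\|v_s\|_B^2$ is at most 2. Theorem 2(ii) and concavity give $P_i\cdot\hat X\le W(2p)^{1/p}\le2W$. For $x=x(v)$, the Cauchy–Schwarz inequality and Theorem 2(i) give

$$
\sum_iy_i|x^\top P_ix-v^\top P_iv|\le\|x-v\|_B\|x+v\|_B\le2\sqrt{d(v)}\,\|v\|_B .
$$

Averaging over the samples and using (14), we obtain

$$
\sum_iy_i|P_i\cdot(\hat X-X)|\le2\sqrt{2D}+3\tau\le2\sqrt{34\tau}+3\tau\le12\sqrt\tau=\eta/2.
$$

Since $N\preceq rB$, the same computation for the $N_j$ gives the bound $\eta r/2$.

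(c) Concavity of $\Gamma$, (15) and Theorem 2(iv) give

$$
\Gamma(w)\ge\frac{D-\tau}{1+\tau}-\tau\ge\frac34D-2\tau .
$$

Theorem 2(iii) gives $2|w|\le(D+\tau)/2$. Hence $\Gamma(w)-2|w|\ge D/4-5\tau/2\ge5\tau/4$. □

### Proof of Lemma 2

All quantities in the lemma are invariant under a linear change of variables. We may therefore assume $B=I$, so that $X=N^q/S$.

Let $y',z'$ be the updated multipliers before rescaling. Suppose that

$$
P(y')^{-1}\preceq I-\alpha E,\qquad N(z')=N+\alpha G,\qquad O\preceq E\preceq I,\qquad O\preceq G\preceq N. \tag{16}
$$

Write $G=N^{1/2}G'N^{1/2}$ with $\|G'\|\le1$. By monotonicity of eigenvalues,

$$
\operatorname{tr}\big(P(y')^{-1}N(z')\big)^q\le\operatorname{tr}\big((I-\alpha E)N^{1/2}(I+\alpha G')N^{1/2}\big)^q .
$$

Expand the right side in powers of $\alpha$. The coefficient of $\alpha^j$ is a sum of $\binom{2q}{j}$ traces. Each contains $2q$ factors $N^{1/2}$, and its other factors have norm at most one. By Hölder's inequality for Schatten norms, each trace is at most $S$ in absolute value. As $2q\alpha\le1$, the terms with $j\ge2$ sum to at most $S(\exp(2q\alpha)-1-2q\alpha)\le4q^2\alpha^2S$.

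Taking logarithms and including the rescaling, we find that the change of $\Phi$ is at most

$$
\alpha\Big(\frac{\operatorname{tr}(N^{q-1}G)}S-E\cdot X\Big)+4q\alpha^2+\log|y'|-\log|z'|. \tag{17}
$$

*Dual round.* Operator convexity gives $(I+\alpha P(w))^{-1}\preceq(1-\alpha)I+\alpha(I+P(w))^{-1}$. Thus (16) holds with $G=O$ and $E=I-(I+P(w))^{-1}$, and $E\cdot X=\Gamma(w)$. By (9) and $4q\alpha=\tau/2$, expression (17) is at most $-\alpha(|w|+\tau/2)$.

*Primal round.* Let $F=\sum_{i\in\mathcal I}y_iP_i\preceq I$. Then (16) holds with $E=F/(1+\alpha)$ and $G=\sum_{j\in\mathcal J}z_jN_j$. By (8) and the definition of $\mathcal I$,

$$
E\cdot X\ge F\cdot X-\alpha\ge(1+\epsilon)y(\mathcal I)-\eta-\alpha .
$$

Next, $N^{q-1}(I-N/r)\succeq O$ and $G\preceq N$. The power mean inequality gives $\operatorname{tr}N^{q+1}\ge n^{-1/q}rS$. Therefore

$$
\frac{\operatorname{tr}(N^{q-1}G)}S-\frac{G\cdot X}r\le\frac{\operatorname{tr}\big(N^q(I-N/r)\big)}S\le1-n^{-1/q}\le\eta .
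$$

By (8), the definition of $\mathcal J$ and $\hat r\le(1+\eta)r$, we have $G\cdot X/r\le(1-\epsilon)z(\mathcal J)+2\eta$. Finally,

$$
\log|y'|-\log|z'|\le\alpha y(\mathcal I)-\alpha z(\mathcal J)+\alpha^2 .
$$

Hence (17) is at most $-\alpha\epsilon(y(\mathcal I)+z(\mathcal J))+4\alpha\eta+(4q+2)\alpha^2$. The claim follows from $(4q+2)\alpha\le\eta$. □

### Proof of Theorem 1

By Lemma 1, all rounds performed are valid with probability at least $1-\delta$. The rest of the proof uses only their validity.

At the start, $\rho\le m\max_j\lambda_j$. For each $j$, choose $x_j$ with $x_j^\top(\sum_iP_i)x_j=1$ and $x_j^\top N_jx_j=\lambda_j$. The mean of the matrices $x_jx_j^\top$ is feasible for (3), so $\mathrm{OPT}\ge\min_j\lambda_j/m'$. By (7), the initial value of $\Phi$ is at most $\log\mathrm{OPT}+\Lambda$, and $\Phi\ge\log\mathrm{OPT}$ at all times.

There are at most $T$ primal rounds, and $\Lambda\le\alpha\eta T$. Summing Lemma 2 over all rounds gives

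$$
\epsilon\sum_{\text{primal}}\big(y(\mathcal I)+z(\mathcal J)\big)+\sum_{\text{dual}}\Big(|w|+\frac\tau2\Big)\le\frac\Lambda\alpha+5\eta T\le6\eta T. \tag{18}
$$

Thus there are at most $12\eta T/\tau$ dual rounds. Since $T+12\eta T/\tau<T_{\max}$, the algorithm completes $T$ primal rounds.

Let $\nu_i$ be the number of primal rounds with $i\in\mathcal I$. The multiplier $y_i$ starts at $1/m$ and never exceeds 1. Rescaling divides it by $1+\alpha y(\mathcal I)$ in a primal round and by $1+\alpha|w|$ in a dual round. By (18),

$$
\frac\alpha2\nu_i\le\nu_i\log(1+\alpha)\le\log m+\frac{6\alpha\eta T}\epsilon\le\frac{7\alpha\eta T}{\epsilon}.
$$

Hence $\nu_i\le14\eta T/\epsilon=\epsilon T/(3W)$. The same argument bounds the number of primal rounds with $j\in\mathcal J$.

Let $\tilde X$ be the mean of $\hat X$ over the primal rounds. The first inequality in (8) gives

$$
P_i\cdot\tilde X\le1+\epsilon+3W\nu_i/T\le1+2\epsilon,
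$$

so $\bar X$ is feasible. For each $j$, we have $N_j\cdot\hat X\ge(1-\epsilon)(1-\eta)\hat\rho$ in at least $(1-\epsilon)T$ primal rounds, and $N_j\cdot\hat X\ge0$ in the others. Therefore

$$
N_j\cdot\bar X\ge\frac{(1-\epsilon)^2(1-\eta)}{1+2\epsilon}\hat\rho\ge(1-5\epsilon)\hat\rho .
$$

In the round that supplies $(\bar y,\bar z)$, we have $\rho(\bar y,\bar z)\le r\le\hat\rho$.

The algorithm solves at most $kT_{\max}$ subproblems and performs $O(qkT_{\max})$ of the other listed operations. The rank of $\bar X$ is at most $kT$. □

### Proof of Corollary 1

The $P$-forms in (10) have a positive definite sum, and the $N$-forms are nonzero. If $x$ is feasible for (1), take $x_0=1$ and $s_i^2=\beta_i-f_i^+(x)$. Every $P$-form then equals 1 and every $N$-form is at least 1, so $\mathrm{OPT}\ge1$. Hence $\hat\rho<1$ proves infeasibility.

If $\hat\rho\ge1$, the entry of $\bar X$ corresponding to $x_0^2$ is at least $1-5\epsilon\ge1/2$. Subtracting the two forms with index $i$ shows that the homogenized $f_i$ has value at most $5\epsilon\beta_i$ at $\bar X$. Delete the slack coordinates and divide by that entry. □

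### Proof of Corollary 2

Let $A_i$ and $C$ be the matrices of $\|F_ix+c_i\|^2$ and $-f_0(x)$ as forms in $(x,1)$, and let $A_0$ be the matrix of the constant 1. Then $\sum_{i=0}^mA_i\succ O$. A vector $\xi$ is a certificate for $U$ exactly when

$$
Z(U,\xi):=UA_0-C+\sum_{i=1}^m\xi_i(A_i-A_0)\succeq O .
$$

The last diagonal entry shows that $|\xi|\le U/\theta$.

Given a certificate $\xi$ for $U$, put $\beta=U/\theta$, $U'=(1-\epsilon/2)U$, and

$$
N_1=\sum_{i=1}^m\xi_iA_i+2\beta A_0,\qquad P_i=U'A_0-C+\beta(A_i-A_0)+N_1\quad(0\le i\le m).
$$

Then $P_i=Z(U,\xi)+(U'+\beta-U+|\xi|)A_0+\beta A_i\succeq\beta A_i$. Hence Assumption 1 holds with $\kappa=1$. Run Algorithm 1 with accuracy $\epsilon'=\epsilon\theta/60$.

For a probability vector $y=(y_0,y_+)$ we have $P(y)-N_1=Z(U',\beta y_+)$. If $U'>\Delta$, then $U'$ has a certificate, which is of the form $\beta y_+$. In that case $\mathrm{OPT}\le1$. There are two possible outcomes.

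- If $(1-5\epsilon')\hat\rho>1$, then $\mathrm{OPT}>1$, and so $\Delta\ge U'$. We stop, with $U\le(1+\epsilon)\Delta$.
- Otherwise $P(\bar y)-N_1+5\epsilon'N_1\succeq O$. This matrix equals $Z\big(U'+5\epsilon'(|\xi|+2\beta),\ \beta\bar y_++5\epsilon'\xi\big)$. We obtain a certificate for $U'+15\epsilon'\beta=(1-\epsilon/4)U$, and repeat.

There are at most $1+4\epsilon^{-1}\log(U_0/\Delta)$ runs. We give the $t$th run failure probability $\delta/(2t^2)$. □

### Proof of Theorem 3

We use two published algorithms.

- A symmetric diagonally dominant system with $M$ nonzeros can be solved to relative error $\zeta$ in expected time $M(\log M)^{O(1)}\log(1/\zeta)$ [22].
- An exact minimum-cost flow on $M$ arcs, with integral data bounded by $K$, can be found with high probability in time $M^{1+o(1)}\log^2K$ [9, Theorem 1.1].

*Setting.* Fix one vertex at the origin. Use the forms $(x_a-x_b)^2/L_{ab}^2$ as the $P_i$, and $(x_a-x_b)^2/\ell_{ab}^2$ as the $N_j$. Then $\mathrm{OPT}=(\gamma^*)^2$. Each $\lambda_j$ is an effective resistance divided by $\ell_{ab}^2$, so we can take $\kappa=M^{O(1)}$. For the variance problem, $m'=1$ and a product with $N_1$ takes time $O(|V|)$.

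Run Algorithm 1 with accuracy $\epsilon/10$ and $\delta=M^{-O(1)}$. The numbers $p,q,k,T_{\max}$ and $1/\tau$ are then polylogarithmic. The vectors that make up $\bar X$ give the coordinates of the points. Since $B$ is a grounded Laplacian, it remains to control numerical errors and to solve (5).

*Precision.* Call a number *moderate* if it is at most $\exp((\log M)^{O(1)})$. A valid round decreases a multiplier by at most a factor 2, so all $1/y_i$ and $1/z_j$ are moderate. So are $\|B^{\pm1}\|$, $S^{\pm1}$ and, with high probability, the norms of all sampled vectors.

The map $v\mapsto x(v)$ is nonexpansive in the $B$-norm. The quantities $\hat r$, $D$, $\hat X$, $w$ and $\Gamma(w)$ have moderate Lipschitz constants as functions of the computed vectors. Compare a round with the exact round that uses the same multipliers and Gaussian variables. If all systems and subproblems are solved to error $\exp(-(\log M)^c)$, with $c$ a large constant, the differences are smaller than the slack in Lemma 1. Every round is then still valid with high probability, and the proof of Theorem 1 applies.

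*The subproblem as a flow.* Up to a constant, the objective of (5) is

$$
-(Bv)^\top x+\sum_{ab\in\mathcal E}\left[\frac{y_{ab}(x_a-x_b)^2}{2L_{ab}^2}+\frac1{2p}\Big(\frac{x_a-x_b}{\sqrt WL_{ab}}\Big)^{2p}\right].
$$

Its Fenchel dual routes the demand $Bv$, balanced at the fixed vertex, through two parallel copies of each edge. The two copies have the conjugate costs

$$
\frac{L_{ab}^2\phi^2}{2y_{ab}}\qquad\text{and}\qquad\frac1{p'}\big|\sqrt WL_{ab}\phi\big|^{p'},\qquad p'=\frac{2p}{2p-1}.
$$

At the optimum, the flow on the first copy is $y_{ab}(x_a-x_b)/L_{ab}^2$. The first cost is strongly convex. Hence a flow with cost gap $\zeta$ determines these differences up to a moderate multiple of $\sqrt\zeta$. Summing along a spanning tree recovers $x(v)$ with the same kind of error.

*Solving the flow problem.* Convex costs are treated in [9, Sect. 10]. For completeness we reduce to linear costs, by iterative refinement in the spirit of [1]. Start from the flow on a spanning tree. All flows whose cost exceeds its cost by at most one have entries bounded by a moderate number $K$.

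Let $\phi$ be the current flow. For an edge $j$, let $\psi_j(t)$ be the change of its cost when $t$ is added to $\phi_j$. Let $\bar\psi_j\ge\psi_j$ be the piecewise linear interpolant at the nodes $0,\pm\zeta,\pm2\zeta,\pm4\zeta,\dots$, continued until they pass $\pm2K$. If $\zeta\le|t|\le2K$, there is a node between $t/2$ and $t$. Convexity and $\psi_j(0)=0$ then give

$$
\bar\psi_j(t/2)\le\psi_j(t)/2 .
$$

For $|t|<\zeta$, this holds up to a moderate multiple of $\zeta$.

Apply this inequality to the circulation $\phi^*-\phi$, where $\phi^*$ is optimal. It shows that adding a circulation that minimizes $\sum_j\bar\psi_j$ halves the cost gap, up to a moderate multiple of $\zeta$.

This minimization is a linear minimum-cost flow problem with one arc for each linear piece. Its capacities are multiples of $\zeta$, and rounding its costs to multiples of $\zeta$ adds another error of the same order. Take $\zeta=\exp(-(\log M)^{c'})$ with $c'$ a large constant. Polylogarithmically many such problems, each with $M(\log M)^{O(1)}$ arcs and integral data of polylogarithmic length, then solve (5) to the required accuracy. The total time is $M^{1+o(1)}$. □

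## References

1. Adil, D., Kyng, R., Peng, R., Sachdeva, S.: Fast algorithms for $\ell_p$-regression. J. ACM **71** (2024). arXiv:2211.03963
2. Ahmadi, A.A., Hall, G.: Sum of squares basis pursuit with linear and second order cone programming. Contemp. Math. **685** (2017)
3. Alfakih, A.Y., Khandani, A., Wolkowicz, H.: Solving Euclidean distance matrix completion problems via semidefinite programming. Comput. Optim. Appl. **12**, 13–30 (1999)
4. Allen-Zhu, Z., Lee, Y.T., Orecchia, L.: Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver. In: SODA (2016)
5. Arora, S., Hazan, E., Kale, S.: Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. In: FOCS (2005)
6. Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. In: STOC (2007)
7. Bhattiprolu, V., Lee, E., Naor, A.: A framework for quadratic form maximization over convex sets through nonconvex relaxations. In: STOC (2021)
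8. Burer, S., Kim, S., Kojima, M.: Faster, but weaker, relaxations for quadratically constrained quadratic programs. Comput. Optim. Appl. **59**, 27–45 (2014)
9. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. In: FOCS (2022). arXiv:2203.00671
10. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: STOC (2011)
11. Ene, A., Vladu, A.: Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. In: ICML (2019). arXiv:1902.06391
12. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
13. Jain, R., Yao, P.: A parallel approximation algorithm for positive semidefinite programming. In: FOCS (2011)
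14. Jambulapati, A., Lee, Y.T., Li, J., Padmanabhan, S., Tian, K.: Positive semidefinite programming: mixed, parallel, and width-independent. In: STOC (2020). Error notice in arXiv:2002.04830
15. Kim, S., Kojima, M.: Second order cone programming relaxation of nonconvex quadratic optimization problems. Optim. Methods Softw. **15**, 201–224 (2001)
16. Linial, N., London, E., Rabinovich, Y.: The geometry of graphs and some of its algorithmic applications. Combinatorica **15**, 215–245 (1995)
17. Manoj, N.S., Patel, K.K.: Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252 (2026)
18. Nemirovski, A., Roos, C., Terlaky, T.: On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473 (1999)
19. Nesterov, Y.: Smoothing technique and its applications in semidefinite optimization. Math. Program. **110**, 245–259 (2007)
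20. Roig-Solvas, B., Sznaier, M.: A globally convergent LP and SOCP-based algorithm for semidefinite programming. Preprint (2022)
21. Song, Z., Zhang, R.: A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757 (2026)
22. Spielman, D.A., Teng, S.-H.: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl. **35**, 835–885 (2014)
23. Stein, C.M.: Estimation of the mean of a multivariate normal distribution. Ann. Stat. **9**, 1135–1151 (1981)
24. Sun, J., Boyd, S., Xiao, L., Diaconis, P.: The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. SIAM Rev. **48**, 681–699 (2006)
25. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
26. Wang, A.L., Kılınç-Karzan, F.: The generalized trust region subproblem: solution complexity and convex hull results. Math. Program. **191**, 445–486 (2022)
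27. Yamada, S., Takeda, A.: Successive Lagrangian relaxation algorithm for nonconvex quadratic optimization. J. Glob. Optim. **71**, 313–339 (2018)
28. Young, N.E.: Sequential and parallel algorithms for mixed packing and covering. In: FOCS (2001)
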